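# Degenerate Critical Points Cannot Be Found: Polynomial Convergence to True Local Minima in Local Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Bayesian optimization rests on the belief that a local minimum of a high dimensional Gaussian process is cheap to find. Existing guarantees that are polynomial in the dimension only produce a small gradient. Passing to a nearby minimizer has required a nondegeneracy assumption. We prove this assumption for the Matérn-5/2 prior, for all efficient algorithms at once. With high probability, every point with a sufficiently small gradient that an algorithm can reach in polynomially many queries is close to a true critical point with polynomial condition number. Along descent paths, the condition number is bounded by an arbitrarily small power of the budget. As a consequence, LA-MinUCB with a bounded search radius finds a true, nondegenerate local minimizer from polynomially many noisy evaluations. Plain gradient descent, from a fixed starting point and with no added noise, locates one to accuracy $\varepsilon$ in $\mathrm{poly}(d)\log(1/\varepsilon)$ steps.

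## 1 Introduction

Bayesian optimization (BO) minimizes an expensive function with the help of a Gaussian process model. Its global guarantees deteriorate exponentially with the dimension $d$, so local methods settle for a local minimum. GIBO [1] learns the gradient at its current point and takes a gradient step. Wu et al. [2] proved that its smallest squared gradient norm after $n$ noisy evaluations is $\tilde O(\sigma d^{4/3}n^{-1/3})$. Fan et al. [3] replaced the gradient step by minimization of the upper confidence bound (UCB). They obtained the same rate in $n$ for MinUCB, and left the convergence of its look-ahead version LA-MinUCB open.

These bounds do not yet deliver a local minimum. A point with a small gradient and a nearly positive semidefinite Hessian may lie in a long, almost flat valley. To exclude this, one needs the Hessian eigenvalues to stay away from zero. High dimensional Gaussian fields typically have exponentially many critical points [4], so a union bound over them gives only an exponentially small gap. This leaves two questions.

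1) Do local methods reach a true local minimum at polynomial cost, or only a place that looks flat?

2) Does the answer depend on the acquisition function, or does it follow from the prior alone?

We answer both for the Matérn-5/2 kernel, one of the two kernels analyzed in [2, 3]. Our contributions are as follows.

- No algorithm with a polynomial budget can find a nearly critical point whose Hessian has more than a constant number of tiny eigenvalues (Theorem 1).
- Finding a point with even one tiny eigenvalue is expensive (Theorem 2), and descent paths avoid such points (Theorem 3).
- With a bounded search radius and polynomially many evaluations, LA-MinUCB reaches a true local minimizer and MinUCB reaches a true critical point (Theorem 4).
- Unmodified gradient descent, the noiseless limit of GIBO, converges linearly to a local minimizer after polynomially many steps (Theorem 5).

The exponents in our polynomials are very large. The results establish polynomial complexity and are not practical budgets.

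## 2 Literature Review

The closest works are [2, 3], which bound the gradient norm. Von Rohr et al. [5] sharpen the rates of GIBO for a fixed function in a reproducing kernel Hilbert space. Their local regret bounds assume gradient dominance, and their constants may depend on $d$. The fast local convergence of NeST-BO [6] assumes a well conditioned Hessian.

In nonconvex optimization, randomly initialized gradient descent avoids strict saddles [7], but can need exponential time to do so [8]. Perturbed methods reach a local minimizer in polynomial time under a quantitative strict saddle assumption [9, 10]. In the worst case, even getting near a critical point is hard [11]. Cortild and Cartis [12] remove degeneracy by smoothed analysis, and list wider nonconvex settings as open. We know of no earlier polynomial bound on the time gradient descent needs to reach an exact local minimizer of a stationary Gaussian field.

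Our proofs borrow several ideas:

- Unvisited regions keep their small-scale randomness. This is a form of local nondeterminism [13].
- Clusters of eigenvalues can be bounded through Schur complements of the resolvent, as in [14, 15].
- Critical points can be counted by a smoothed Kac–Rice integral [16].
- The set of points attracted to a saddle is thin. Our version adapts the coupling argument of [10].

The main new ingredient is an induction over scales that limits how atypical a point any algorithm can select.

## 3 Preliminaries

### 3.1 Bayesian Optimization

We minimize $f\sim GP(0,k)$ over $\mathbb R^d$. Throughout, $a\ge1$ is fixed and $N\ge\max\{d,N_0(a)\}$ is a size parameter, with $N_0(a)$ sufficiently large. The letters $C,c,C_0,C_1,C_2$ denote absolute positive constants. In particular, they do not depend on $a$.

**Definition 1.** An *$(N,a)$-algorithm* adaptively, and possibly randomly, chooses at most $N^a$ queries $z_1,z_2,\dots\in B(0,N^a)$ in one of two models.

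- *Noisy values.* It observes $f(z_p)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $1/N\le\sigma\le N$.
- *Exact gradients.* It observes $\nabla f(z_p)$, and its queries are at least $N^{-a}$ apart.

Its computation is unrestricted.

### 3.2 Gaussian process and its derivatives

With $h=\|x-x'\|$, the Matérn-5/2 kernel is a mixture of RBF kernels:
$$k(x,x')=\Big(1+\sqrt5h+\tfrac53h^2\Big)e^{-\sqrt5h}=\int_0^\infty e^{-h^2/2v^2}\omega(v)\,dv,\qquad \omega(v)\propto v^4e^{-5v^2/2}.$$
Splitting the integral at a scale $s$ gives
$$f=F_s+g_s .$$
The *fine field* $g_s$ carries the length scales $v\le s$, and the *coarse field* $F_s$ carries the rest. Disjoint ranges of scales are independent. Sample paths of $f$ are twice continuously differentiable, and $F_s$ is smooth.

Given data $\mathcal D$, the posterior mean and standard deviation are $\mu_{\mathcal D}$ and $\sigma_{\mathcal D}$.

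## 4 The relationship between small gradients and true critical points

Put $\kappa=N^{-C_0}$ and $r=\kappa^3$, where $C_0$ is fixed in Appendix A. We first limit the number of flat directions that an algorithm can encounter.

**Theorem 1.** For every $(N,a)$-algorithm there is an event $\mathcal E$, of probability at least $1-N^{-a}$, on which the following holds. If $y$ is within $\kappa$ of a query and $\|\nabla f(y)\|\le\kappa$, then $\nabla^2f(y)$ has at most $60\sqrt a$ eigenvalues in $[-\kappa,\kappa]$.

To see why, consider the first query that comes within a given distance of $y$. At that moment, the field near $y$ is still random at smaller scales. If there are $m$ flat directions at the current scale, the possible locations of $y$ form essentially an $m$-dimensional disc. Keeping $m'$ flat directions at the next scale imposes about $m'^2/2$ conditions. Hence $m'\lesssim\sqrt m$, and about $\log\log d$ such steps leave a constant.

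A direct implementation loses a power of $d$ at each step, which is too much. We avoid this loss by measuring smoothness in norms adapted to the Hessian.

**Definition 2.** A point $y$ is *$\epsilon$-degenerate* if $\|\nabla f(y)\|\le\epsilon^4$ and $\nabla^2f(y)$ has an eigenvalue in $[-\epsilon,\epsilon]$. A query is *novel* if it is farther than $r$ from all earlier novel queries.

A point with gradient norm at most $\epsilon^4$ that is not $\epsilon$-degenerate lies within $2\epsilon^3$ of a true critical point (Lemma 2).

**Theorem 2.** Suppose an $(N,a)$-algorithm makes at most $M$ novel queries, and let $N^{-a}\le\epsilon\le r$. Let $D_\epsilon$ be the largest size of an $r/2$-separated set of $\epsilon$-degenerate points, each within $r$ of a query. Then
$$\mathbb E[D_\epsilon\mathbf 1_{\mathcal E}]\le M\,N^{C_1\sqrt a}\,\epsilon .$$

For example, let $a$ be large. An algorithm with $N^{a/2}$ queries comes near an $N^{-a}$-degenerate point with probability at most $N^{-a/3}$.

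Descent methods satisfy a much stronger bound, because they must decrease $f$ in order to travel.

**Theorem 3.** Let $a\ge C_2^2$ and $\lambda=N^{-C_2\sqrt a}$. For every $(N,a)$-algorithm, the following implication holds with probability at least $1-3/N$. If all queries lie within $\lambda$ of a rectifiable path $\Gamma$ with
$$\int_\Gamma\big(\|\nabla f\|-\lambda\big)_+\,ds\le N^2,\tag{1}$$
then no point within $r$ of a query is $\lambda$-degenerate.

The budget is $N^a$, while $1/\lambda$ is only $N^{C_2\sqrt a}$. For large $a$, any polynomial rate of convergence to stationarity therefore drives the gradient below $\lambda^4$ within the budget.

## 5 Local Bayesian Optimization within a Search Radius

We study the two algorithms of Fan et al. [3] with one change: both acquisition problems are restricted to a ball around the current point. As in [3], these problems are assumed to be solved exactly. Write $UCB_{\mathcal D}=\mu_{\mathcal D}+\beta_t\sigma_{\mathcal D}$.

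> **Algorithm 1: MinUCB and LA-MinUCB with search radius $\rho$**
>
> **Input:** $x_1=0$, radius $\rho$, batch size $b$, and any coefficients $\beta_t\in[0,N]$.
>
> **For** $t=1,\dots,T$, with $B_t=B(x_t,\rho)$ and current data $\mathcal D$:
>
> 1. *Local exploration.*
>    - MinUCB evaluates the batch $Z\in B_t^b$ that minimizes the trace of the posterior covariance of $\nabla f(x_t)$. It also evaluates $x_t$ another $b$ times.
>    - LA-MinUCB evaluates the batch $Z\in B_t^b$ that minimizes $\mathbb E_{y_Z}\min_{x\in B_t}UCB_{\mathcal D\cup(Z,y_Z)}(x)$.
> 2. *Local exploitation.* Update $\mathcal D$ and set $x_{t+1}=\arg\min_{x\in B_t}UCB_{\mathcal D}(x)$. LA-MinUCB also evaluates $x_{t+1}$ once.

## 6 Convergence Analysis

In this section $N$ is any number larger than $d$ and a suitable absolute constant. In the noisy model we also require $N\ge\max\{\sigma,1/\sigma\}$. The quantities $\lambda^{-1},\rho^{-1},b,T$ are fixed powers of $N$, listed in Appendix A.

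**Theorem 4.** Algorithm 1 uses at most $N^C$ noisy evaluations. Each of the following holds with probability at least $1-5/N$.

1. For LA-MinUCB, the last iterate is within $3\lambda^3$ of a local minimizer $x^*$ with $\nabla^2f(x^*)\succeq\frac\lambda2I$.
2. For MinUCB, some iterate is within $2\lambda^3$ of a critical point whose Hessian has no eigenvalue in $[-\lambda/2,\lambda/2]$.

Taking $N\ge\max\{5/\delta,1/\varepsilon\}$ gives distance $\varepsilon$ and failure probability $\delta$ at polynomial cost. Part 2 does not exclude saddles, because MinUCB makes no attempt to learn curvature.

**Theorem 5.** Let $x_0=0$ and $x_{t+1}=x_t-\frac1{2N}\nabla f(x_t)$. With probability at least $1-5/N$, the iterates converge to a local minimizer $x^*$ with $\nabla^2f(x^*)\succeq\frac\lambda2I$, and for every $\varepsilon\in(0,1)$,
$$\|x_t-x^*\|\le\varepsilon\qquad\text{whenever } t\ge N^C\log(e/\varepsilon).$$

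Theorem 5 needs no search radius, random start or injected noise. The fine structure of the sample path pushes the iterates away from saddles.

## 7 Conclusion

Under the Matérn-5/2 prior, the nondegeneracy assumed by local convergence theory holds, with polynomial constants, wherever an efficient algorithm can go. This turns guarantees on the gradient into guarantees on the distance to a true critical point. For LA-MinUCB with a search radius and for gradient descent, that point is a local minimizer.

Our argument uses randomness at every small scale, so it does not cover the RBF kernel. It also leaves open whether the search radius can be removed, whether MinUCB avoids saddles, and what the true exponents are.

## A Additional details of the algorithms

We take $C_0=3\cdot10^5$. In Theorems 4 and 5 we set $a=(144C_2)^2$ and $\lambda=N^{-C_2\sqrt a}$, so that $N^a=\lambda^{-144}$.

Algorithm 1 uses $\rho=\lambda^{20}$ and $b=\lceil\lambda^{-101}\rceil$. LA-MinUCB runs for $T=\lceil\lambda^{-42}\rceil$ rounds and MinUCB for $T=\lceil\lambda^{-25}\rceil$ rounds. Both are $(N,a)$-algorithms.

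## B Theoretical analysis

All inequalities are for $N\ge N_0(a)$. We use the following conventions.

- A quantity is *negligible* if it is at most $\exp(-c\log^4N)$ in size.
- $\mathbb B=B(0,2N^a)$.
- $\mathcal S$ consists of the dyadic numbers in $[N^{-\log N},1]$ and the $O(\log\log N)$ further scales named below.
- $\operatorname{sign}(0)=1$, so $\operatorname{sign}(H)$ is orthogonal for symmetric $H$.

We also use Banach's theorem that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal.

### B.1 Smoothness of the Gaussian process

**Lemma 1.** Let $0<s\le1$, $s<s'\le\infty$, $K\ge1$, $X\subset\mathbb R^d$ and $U\subset B(0,1)$. Suppose that for every $\delta\in(0,1]$, the set $X$ is covered by $\exp(K/\sqrt\delta)$ balls of radius $s\delta$, and $U$ by as many balls of radius $\delta$. Then the supremum over $x\in X$ and $u\in U$ of
$$s^{q-5/2}\big|D^qg_s(x)[u^{\otimes q}]\big|\quad(q=0,1,2),\qquad s^{1/2}\big|D^3(g_{s'}-g_s)(x)[u^{\otimes3}]\big|$$
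exceeds $C(\sqrt K+t)$ with probability at most $Ce^{-t^2}$.

*Proof.* For an RBF field of length scale $v$, a directional derivative of order $q$ has variance at most $Cv^{-2q}$. Its increment over a distance $h$ has variance at most $Cv^{-2q}\min(1,h^2/v^2)$.

Integrate these bounds against $\omega(v)\le Cv^4$. Each normalized process then has variance at most $C$, and increments of variance at most $C(\|x-x'\|/s+\|u-u'\|)$. Dudley's entropy integral is at most $C\int_0^C\sqrt{K/\delta}\,d\delta\le C\sqrt K$. The Borell–TIS inequality [16] gives the tail bound. ∎

Apply Lemma 1 with $X=\mathbb B$, $U=B(0,1)$, $K=N^{3/2}$ and $s'=\infty$. Apply the same argument to $f$, $\nabla f$ and $\nabla^2f$. We obtain an event $\mathcal R$, of probability at least $1-e^{-N}$, on which all noise terms are at most $N^2$ in size and the following bounds hold on $\mathbb B$:
$$\|D^qg_s\|\le N^{4/5}s^{5/2-q}\ \ (q\le2),\qquad\|D^3F_s\|\le N^{4/5}s^{-1/2}\qquad(s\in\mathcal S),\tag{2}$$
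$$|f|,\ \|\nabla f\|,\ \|\nabla^2f\|\le N,\qquad\|\nabla^2f(x)-\nabla^2f(x')\|\le N\sqrt s\ \text{ if }\|x-x'\|\le s.\tag{3}$$
The last bound holds for all $s\in[N^{-\log N},1]$, by (2) at a neighboring dyadic scale. By the Gaussian tails, the suprema in (3) also obey these bounds in $L^2$.

**Lemma 2.** Assume (3), and let $N^{-a}\le\epsilon\le N^{-3}$ and $B(y,1)\subset\mathbb B$. Suppose $\|\nabla f(y)\|\le\epsilon^4$ and $y$ is not $\epsilon$-degenerate. Put $R_\epsilon=\epsilon^2/(100N^2)$. On $B(y,R_\epsilon)$, the Hessian is within $\epsilon/10$ of $\nabla^2f(y)$, and
$$\|\nabla f(x)-\nabla f(x')\|\ge0.9\,\epsilon\|x-x'\|.$$
This ball contains exactly one critical point, which is within $2\epsilon^3$ of $y$.

*Proof.* The first claim follows from (3), and the second by integration. The map $x\mapsto x-\nabla^2f(y)^{-1}\nabla f(x)$ is $\frac1{10}$-Lipschitz on the ball and moves $y$ by at most $\epsilon^3$. So it is a contraction of $B(y,2\epsilon^3)$. ∎

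Let $\mathcal G_{s,p}$ be the $\sigma$-field generated by the fields $F_{s'}$ with $s'\ge s$, the algorithm's randomness, and its first $p-1$ observations. It determines $z_1,\dots,z_p$. Call a point *fresh* if it is at least $s\log^2N$ away from $z_1,\dots,z_{p-1}$.

**Lemma 3.** Let $s'\le s$ belong to $\mathcal S$. Given $\mathcal G_{s,p}$, the fields $g_{s'}$ and $g_s$ are jointly Gaussian, with covariance dominated by the prior covariance. Let $\xi$ be a derivative in unit directions at a fresh point, either of $g_{s'}$ of order at most two or of $g_s-g_{s'}$ of order three. Then:

1. Conditioning changes the covariance of $\xi$ with any such derivative, at any point, by a negligible amount.
2. On a $\mathcal G_{s,p}$-measurable event that contains $\mathcal R$, all such $\xi$ have negligible conditional mean.

*Proof.* Subtract the contribution of $F_s$ from the observations. This leaves a vector $Y$ of linear observations of $g_s$, and the usual posterior formulas hold for adaptive designs. The event in part 2 is $\|Y\|\le N^{a+3}$.

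Let $\Sigma$ be the prior covariance matrix of $Y$ at the realized design. For noisy values, $\Sigma\succeq N^{-2}I$. For exact gradients, $\Sigma$ dominates the contribution of the scales below $s_*=\min(s,N^{-a-1})$. That contribution has diagonal blocks at least $cs_*^3I$ and negligible off-diagonal blocks. In both models $\|\Sigma^{-1}\|\le N^{C\log N}$.

The prior covariance of $\xi$ with an entry of $Y$ is at most
$$C\int_0^s(1+h/v)^4e^{-h^2/2v^2}dv,\qquad h\ge s\log^2N,$$
which is negligible. Both claims now follow from the posterior formulas. ∎

We always work on the event in part 2. Lemma 1 then remains valid, given $\mathcal G_{s,p}$, for the finer fields on sets of fresh points.

Under the prior, $\nabla g_s(x)$ has covariance $v_0^2I$ with $v_0^2\asymp s^3$. For symmetric $Q$,
$$\operatorname{Var}\langle Q,\nabla^2g_s(x)\rangle=\big(2\|Q\|_F^2+(\operatorname{tr}Q)^2\big)\int_0^sv^{-4}\omega(v)\,dv.$$
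Hence at a fresh point, in any orthonormal basis,
$$\text{the upper triangular entries of }\nabla^2f(x)\text{ have conditional covariance}\succeq cs\,I.\tag{4}$$

### B.2 Some properties of norms adapted to the Hessian

**Lemma 4.** Let $H,\bar H$ be symmetric and $\Lambda>0$. Put $W=(I+H^2/\Lambda^2)^{1/4}$, define $\bar W$ in the same way from $\bar H$, and let $\delta=\|W^{-1}(\bar H-H)W^{-1}\|$.

1. If $2\delta\le\tau\le\Lambda$, then $\|(\bar H-i\tau)^{-1}-(H-i\tau)^{-1}\|\le2\delta/\tau^2$.
2. If $\delta\log(2+\|H\|/\Lambda)\le c\Lambda$, then $\frac12\|Wu\|\le\|\bar Wu\|\le2\|Wu\|$ for all $u$.

*Proof.* Rescale so that $\Lambda=1$. The matrix $X_\tau=W(H-i\tau)^{-1}W$ has norm at most $1/\min(\tau,1)$, and also at most $\|W\|^2/\tau$. If $\delta\|X_\tau\|\le1/2$, a Neumann series gives
$$\|W(\bar H-i\tau)^{-1}W-X_\tau\|\le2\delta\|X_\tau\|^2.$$
Since $W\succeq I$, this proves part 1. For part 2, insert the same bound into the identity
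$$W^{-2}=\frac2\pi\int_1^\infty\operatorname{Im}(H-i\tau)^{-1}\frac{d\tau}{\sqrt{\tau^2-1}}$$
and its analogue for $\bar H$. This gives $\|W\bar W^{-2}W-I\|\le C\delta\log(2+\|H\|)\le1/2$. ∎

We now fix the scales. Let $\gamma=0.95$, $J=\lceil\log_2\log_2N\rceil$ and $\ell_0=1$. For $0\le j\le J$ put
$$\Theta_j=N^{30(\gamma^j+\gamma^{J-j})},\qquad m_j=30\sqrt a\,\gamma^{j-J}N^{2^{-j}},$$
$$\Lambda_j=\sqrt{\ell_j},\qquad s_j=\Theta_j^{-100}\ell_j,\qquad r_j=\Theta_js_j,\qquad\ell_{j+1}=\Theta_j^{-20}s_j.$$
Also put $m_{-1}=d$ and $\Lambda_{-1}=\infty$. Substitution, using $\gamma^J\ge(\log N)^{-0.1}$, gives the following facts.

- **(P1)** $\Theta_j^\gamma\le\Theta_{j\pm1}\le\Theta_j^{1/\gamma}$ and $\Theta_j\ge e^{\sqrt{\log N}}$. Also $\prod_j\Theta_j\le N^{1200}$, so $\kappa\le s_J^2$.
- **(P2)** $m_0\ge d$, $\ m_J\le60\sqrt a$, and $m_{j-1},m_j\le\Theta_j^{1/10}$.
- **(P3)** For $j<J$, $\ m_{j+1}^2\ge22m_j$ and $\Theta_j^{m_{j+1}^2}\ge N^{3a}$.

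A symmetric matrix $H$ defines norms $\|u\|_j=\|(I+H^2/\Lambda_j^2)^{1/4}u\|$. They increase with $j$, start from the Euclidean norm at $j=-1$, and satisfy
$$\|u\|_j^2\le\|u\|^2+u^T|H|u/\Lambda_j.\tag{5}$$
For a multilinear form, $\|\cdot\|_j$ denotes the induced norm, which decreases with $j$.

**Definition 3.** A pair $(y,H)$ with $\|H\|\le N$ is *$j$-good* if the following hold for all $0\le l\le j$, in the norms defined by $H$.

- (a) $H$ has at most $m_l$ eigenvalues in $[-\Lambda_l,\Lambda_l]$.
- (b) $\|DF_{s_l}(y)\|_{l-1}\le\Theta_ls_l^{3/2}$ and $\|D^2F_{s_l}(y)-H\|_{l-1}\le\Theta_ls_l^{1/2}$.
- (c) $\|D^3F_{s_l}(y+h)\|_{l-1}\le\Theta_ls_l^{-1/2}$ whenever $\|h\|_{l-1}\le\ell_l$.

This property depends only on the coarse fields $F_{s_0},\dots,F_{s_j}$. The next lemma shows that nearby good pairs are alike.

**Lemma 5.** Let $(y,H)$ and $(w,\bar H)$ be $j$-good, and suppose $h=w-y$ has $\|h\|\le2r_j$. For every $0\le l\le j$,
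$$h^T|H|h\le\Theta_l^5s_l^{5/2},\qquad\|\bar H-H\|_l\le\Theta_l^3s_l^{1/2},$$
and the index-$l$ vector norms of $H$ and $\bar H$ agree within a factor $2$.

*Proof.* We use induction on $l$. Write $\Theta=\Theta_l$, $s=s_l$ and $\nu=\|h\|_{l-1}$.

First, $\nu\le\ell_l$. This is clear for $l=0$. For $l\ge1$, (5) and the induction hypothesis give
$$\nu^2\le4r_l^2+\Theta_{l-1}^{-45}s_{l-1}^2\le\ell_l^2.$$
So (c) applies along the segment from $y$ to $w$.

The vector $v=\operatorname{sign}(H)h$ has $\|v\|_{l-1}=\nu$. Expand $DF_s(w)[v]-DF_s(y)[v]$ by Taylor's formula. Using (b) for both pairs, (c), and the equivalence of the index-$(l-1)$ norms, we get
$$h^T|H|h\le3\Theta s^{3/2}\nu+\Theta s^{1/2}\nu^2+\Theta s^{-1/2}\nu^3\le5\Theta s^{-1/2}\max(\nu,s)^3.\tag{6}$$

Next, $\nu\le3r_l$. This is clear if $l=0$ or $\nu\le s$. Otherwise, note that $\Theta s^{-1/2}\ell_l=\Theta^{51}\Lambda_l$, while $\Lambda_{l-1}=\Theta_{l-1}^{60}\Lambda_l\ge\Theta^{57}\Lambda_l$. Then (5) and (6) give $\nu^2\le4r_l^2+5\Theta^{-6}\nu^2$, which proves the bound.

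Now (6) gives $h^T|H|h\le135\Theta^4s^{5/2}$, and hence the first claim. By (b) and (c),
$$\|\bar H-H\|_{l-1}\le5\Theta s^{1/2}+\Theta s^{-1/2}\nu\le\Theta^3s^{1/2}=\Theta^{-47}\Lambda_l.$$
This gives the second claim, and Lemma 4(2) gives the third. ∎

### B.3 Proof of Theorem 1

Call $y$ a *target* if it is within $\kappa$ of a query and $\|\nabla f(y)\|\le\kappa$. We show by induction on $j$ that, outside a small exceptional event, $(y,\nabla^2f(y))$ is $j$-good for every target. On $\mathcal R$, the case $j=0$ follows from (2) and (3).

Assume the claim for some $j<J$, and write $\Theta=\Theta_j$. Fix an index $p$ and condition on $\mathcal G_{s_j,p}$. If a $j$-good pair $(w,\bar H)$ with $w\in B(z_p,r_j)$ exists, select one measurably. It determines the following objects.

- $E$ is the span of the eigenvectors of $\bar H$ with eigenvalues in $[-\Lambda_j,\Lambda_j]$, so $\dim E\le m_j$.
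- $U$ is the unit ball of the index-$j$ norm of $\bar H$.
- $X$ is the set of fresh points in $w+4r_jU$.
- $\mathcal N$ is a Euclidean $\ell_{j+1}/8$-net of $w+(E\cap B(0,2r_j))$, with $|\mathcal N|\le\Theta^{22m_j}$.

We treat simultaneously all targets $y$ for which $z_p$ is the first query within distance $r_j$. If there is such a target, the pair $(w,\bar H)$ exists by the induction hypothesis. Write $H=\nabla^2f(y)$, and let $\|\cdot\|_j$ refer to $H$.

**Step 1: the target is near the net.** Apply Lemma 5 with the two pairs exchanged. In the index-$j$ norm of $\bar H$, the vector $y-w$ has length at most $3r_j$. Its component orthogonal to $E$ has squared length at most
$$2\Theta^5s_j^{5/2}/\Lambda_j=2\Theta^{-5}\ell_{j+1}^2.$$
Consequently the set
$$X_y=\{y+h:\|h\|_j\le\ell_{j+1}\}$$
contains a point $x\in\mathcal N$ and lies in $w+4r_jU$. Its points are at least $r_j/2$ from the earlier queries. Hence $X_y\subset X$.

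**Step 2: the fine field is smooth on $X$.** Let $\alpha_1,\dots,\alpha_d$ be the semi-axes of $U$. At most $m_{j-1}$ eigenvalues of $|\bar H|$ are at most $\Lambda_{j-1}$. For $0\le l<j$, at most $m_{l-1}$ lie in $(\Lambda_l,\Lambda_{l-1}]$, and their semi-axes are at most $(\Lambda_j/\Lambda_l)^{1/2}\le\Theta_l^{-30}$. By (P2),
$$\sum_k\alpha_k^{1/300}\le\Theta^{1/10}+J\le2\Theta^{1/10}.$$

To cover $U$ by balls of radius $\delta$, discard the semi-axes shorter than $\delta/2$ and compare volumes in the remaining coordinates. The logarithm of the covering number is at most
$$\sum_{\alpha_k\ge\delta/2}\log(6\alpha_k/\delta)\le C\Theta^{1/10}\delta^{-1/300}.$$

Since $4r_j/s_{j+1}\le\Theta^{130}$, Lemma 1 applies conditionally with $K=\Theta^{0.6}$ and $s'=s_j$, for both $s=\ell_{j+1}$ and $s=s_{j+1}$. Its conclusion with $t=\sqrt K$ fails with probability at most $C\exp(-\Theta^{0.6})$. When it holds, the equivalence of norms gives, on every $X_y$,
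$$\|D^qg_s\|_j\le\Theta^{1/2}s^{5/2-q}\quad(q=1,2),\qquad\|D^3F_s\|_j\le2\Theta^{1/2}s^{-1/2}.\tag{7}$$
For the last bound we wrote $F_s=F_{s_j}+(g_{s_j}-g_s)$ and used (c), which gives $\|D^3F_{s_j}\|_j\le\Theta s_j^{-1/2}\le s^{-1/2}$.

With $s=s_{j+1}$, the bounds (7) and $\|\nabla f(y)\|\le\kappa$ prove (b) and (c) at level $j+1$. With $s=\ell_{j+1}$, they show that the Hessian $A=\nabla^2f(x)$ at the net point satisfies
$$\|A-H\|_j\le4\Theta^{1/2}\Lambda_{j+1}\le\Theta\Lambda_{j+1}.\tag{8}$$

**Step 3: many small eigenvalues are unlikely.** Suppose (a) fails at level $j+1$. Let $V$ be spanned by $m=\lceil m_{j+1}\rceil$ eigenvectors of $H$ with eigenvalues in $[-\Lambda_{j+1},\Lambda_{j+1}]$. Write $P_V,P_E$ for the orthogonal projections. We will use the identity $\operatorname{Im}(H-i\tau)^{-1}=\tau(H^2+\tau^2)^{-1}$ at two values of $\tau$.

First take $\tau=\Lambda_j/10$. For a unit vector $u\in V$, Lemmas 4(1) and 5 give $u^T\tau^2(\bar H^2+\tau^2)^{-1}u\ge0.9$. The matrix in this expression is at most $P_E+0.01I$. Hence $\|P_Eu\|^2\ge1/2$.

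Fix an orthonormal eigenbasis of $\bar H$. Let the columns of $Q\in\mathbb R^{d\times m}$ be an orthonormal basis of $V$, and let $Q_E$ consist of the rows belonging to $E$. Among these, choose a set $\mathcal I$ of $m$ rows with the largest absolute determinant. By Cramer's rule, $Q_EQ_{\mathcal I}^{-1}$ has entries in $[-1,1]$, so its norm is at most $m_j$. Since $Q_E^TQ_E\succeq I/2$,
$$(P_V)_{\mathcal{II}}=Q_{\mathcal I}Q_{\mathcal I}^T\succeq\frac{I}{2m_j^2}.$$

Now take $\tau=\Theta^2\Lambda_{j+1}=\Theta^{-8}\sqrt{s_j}$, and put $G=(A-i\tau)^{-1}$. By (8) and Lemma 4(1),
$$\operatorname{Im}G\succeq\frac{P_V}{2\tau}-\frac{2I}{\Theta\tau}.$$
Therefore $\operatorname{Im}G_{\mathcal{II}}\succeq I/(5m_j^2\tau)$, and so
$$\|(G_{\mathcal{II}})^{-1}\|\le5m_j^2\tau.\tag{9}$$

The event (9) refers only to $x$ and $\mathcal I$. By the Schur complement formula, $(G_{\mathcal{II}})^{-1}$ equals $A_{\mathcal{II}}$ minus a function of the other entries of $A$. Condition on those entries and use (4). For fixed fresh $x$ and fixed $\mathcal I$, the probability of (9) is at most
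$$(Cm_j^2\Theta^{-8})^{m(m+1)/2}.$$
There are at most $\Theta^{22m_j}$ choices of $x$ and $m_j^m$ choices of $\mathcal I$. By (P2) and (P3), the total probability is at most $\Theta^{22m_j-3m^2}\le N^{-3a}$.

Finally, sum the exceptional probabilities over $p\le N^a$ and $j<J$. This leaves an event $\mathcal E\subset\mathcal R$, of probability at least $1-N^{-a}$, on which every target gives a $J$-good pair. Property (a) at level $J$ proves the theorem. ∎

### B.4 Proof of Theorem 2

Put $m=60\sqrt a$, $s=r/N$, $F=F_s$, $\Lambda=N^2\sqrt r$ and $\zeta=\epsilon^4$. Let $\varphi_v$ be the density of $\mathcal N(0,v^2I_d)$.

Assign each $\epsilon$-degenerate point $y_0$ that is within $r$ of a query to the first novel query $z_p$ within $3r$ of it. Every earlier query is then more than $2r$ from $y_0$.

Write $B=B(z_p,4r)$ and $\bar H=\nabla^2F(z_p)$, with eigenvalues $\bar\lambda_k$. Define
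$$\Pi_p=\prod_k\big(|\bar\lambda_k|+\Lambda/2\big),\qquad Y_p=\{y\in B:\ y\text{ is fresh},\ \|\nabla F(y)\|\le2Ns^{3/2}\}.$$
Let $\mathcal Q_p$ be the event that $\|\nabla^2F-\bar H\|\le\Lambda/4$ on $B$ and that $\bar H$ has at most $m$ eigenvalues in $[-\kappa/2,\kappa/2]$. All of these objects are $\mathcal G_{s,p}$-measurable.

Suppose $\mathcal E$ holds and $y_0$ is assigned to $p$. By (2) and (3), $\nabla^2F$ is within $4N\sqrt r$ of $\nabla^2f(y_0)$ on $B$. So Theorem 1 implies $\mathcal Q_p$.

**Each degenerate point contributes to an integral.** Let $B_0=B(y_0,\epsilon^2/N^2)$. On this ball the Hessian is within $\epsilon$ of $\nabla^2f(y_0)$, and $\|\nabla f\|\le\epsilon^2\le s^{3/2}$. Thus $B_0\subset Y_p$. With $S=\operatorname{sign}\nabla^2f(y_0)$ and $h=y-y_0$, define
$$\Phi(y)=\nabla f(y)+4\epsilon Sh.$$
This map has three properties on $B_0$.

- $S\Phi$ is $3\epsilon$-strongly monotone. So $\Phi(B_0)$ contains the ball of radius $3\epsilon^3/N^2$ about $\nabla f(y_0)$, and hence contains $B(0,N\zeta)$.
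- We have $\langle\nabla f(y),Sh\rangle\ge-\zeta\|h\|-\epsilon\|h\|^2$. So $\|\Phi\|^2\ge\|\nabla f\|^2-2\zeta^2$, and $\varphi_\zeta(\nabla f)\ge e^{-1}\varphi_\zeta(\Phi)$.
- $D\Phi$ is within $\Lambda/2$ of $\bar H$ and has a singular value at most $6\epsilon$. So $|\det D\Phi|\le12\epsilon\Pi_p/\Lambda$.

A change of variables now gives
$$\int_{B_0}\varphi_\zeta(\nabla f)\,dy\ge\frac{\Lambda}{48\,\epsilon\,\Pi_p}.$$
The balls $B_0$ of $r/2$-separated points are disjoint. Therefore
$$D_\epsilon\mathbf 1_{\mathcal E}\le\frac{48\epsilon}\Lambda\sum_{p\text{ novel}}\mathbf 1_{\mathcal R\cap\mathcal Q_p}\,\Pi_p\int_{Y_p}\varphi_\zeta(\nabla f)\,dy.\tag{10}$$

**The integral has small expectation.** Condition on $\mathcal G_{s,p}$ and assume $\mathcal Q_p$. For $y\in Y_p$, Lemma 3 bounds the conditional mean of $\varphi_\zeta(\nabla f(y))$ by $2\varphi_v(\nabla F(y))$, where $v^2=v_0^2+\zeta^2\asymp s^3$.

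Any $y,y'\in Y_p$ satisfy
$$\|\bar H(y-y')\|\le4Ns^{3/2}+2\Lambda r\le3\Lambda r.$$
So $Y_p$ lies within $6\Lambda r/\kappa\le r/(4N^6)$ of an affine space of dimension at most $m$. It is therefore covered by $N^{7m}$ balls of radius $r/N^6$.

On the part of $Y_p$ in one such ball, with center $y_c$, put
$$\Psi(y)=\nabla F(y)+\Lambda\operatorname{sign}(\bar H)(y-y_c).$$
There $\|\Psi-\nabla F\|\le N^{-5/2}s^{3/2}$, so $\varphi_v(\nabla F)\le2\varphi_v(\Psi)$. The map $\operatorname{sign}(\bar H)\Psi$ is strongly monotone on $B$, so $\Psi$ is injective. Also $|\det D\Psi|\ge\Pi_p$. Thus $\varphi_v(\Psi)$ integrates to at most $1/\Pi_p$.

Each term of the sum in (10) therefore has conditional mean at most $4N^{7m}$. Novelty of $z_p$ is $\mathcal G_{s,p}$-measurable, so
$$\mathbb E[D_\epsilon\mathbf 1_{\mathcal E}]\le192\,MN^{7m}\epsilon/\Lambda\le MN^{C_1\sqrt a}\epsilon.\qquad∎$$

### B.5 Proof of Theorem 3

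Let $L=N^{C_1\sqrt a}$, enlarging $C_1$ so that $L\ge1/r$. Put
$$\epsilon=\frac1{2NL},\qquad M=\lceil3N^2\epsilon^{-7}\rceil,$$
and choose $C_2$ so that $\lambda\le1/(NLM)$.

Stop the algorithm just before its $(M+1)$-st novel query. Apply Theorem 2 and Markov's inequality to the stopped algorithm. With probability at least $1-3/N$, the event $\mathcal E$ holds, $D_\epsilon<M/2$, and $D_\lambda=0$. It remains to show that, under (1), the algorithm is never stopped.

Suppose there are $M$ novel queries. The balls of radius $r/4$ around them are $r/2$-separated, so more than $M/2$ of these balls contain no $\epsilon$-degenerate point. In each such ball, $\Gamma$ has an arc from within $\lambda$ of the center to the boundary. There are two cases.

- We have $\|\nabla f\|\ge\epsilon^4$ on the arc until it reaches radius $r/8$.
- Before that, the arc meets a point $y$ with $\|\nabla f(y)\|<\epsilon^4$. It then crosses the shell $R_\epsilon/2\le\|x-y\|\le R_\epsilon$, on which $\|\nabla f\|\ge\epsilon^4$ by Lemma 2.

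In either case the ball contributes at least $(\epsilon^4-\lambda)R_\epsilon/2\ge\epsilon^7$ to the integral in (1). The total exceeds $N^2$, a contradiction. ∎

### B.6 Convergence proof of MinUCB and LA-MinUCB

Let $e_t=f(x_{t+1})-\min_{B_t}f\ge0$. We first bound its expectation.

Consider any batch for round $t$, with resulting data $\mathcal D$. Let $\hat q$ be any continuous function computed from $\mathcal D$, let $\hat x$ minimize it on $B_t$, and put $e=\sup_{B_t}|f-\hat q|$. Then
$$\mathbb E\mu_{\mathcal D}(\hat x)=\mathbb Ef(\hat x)\le\mathbb E\min_{B_t}f+2\,\mathbb Ee,\qquad\sigma_{\mathcal D}^2(\hat x)\le\mathbb E[e^2\mid\mathcal D].$$
Hence
$$\mathbb E\min_{B_t}UCB_{\mathcal D}\le\mathbb E\min_{B_t}f+(2+N)\|e\|_{L^2}.\tag{11}$$
For the batch actually used, the left side is at least $\mathbb Ef(x_{t+1})$, because $\beta_t\ge0$.

As a reference batch, spread the $b$ evaluations evenly over the points
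$$x_t,\qquad x_t\pm\tfrac\rho2\mathbf e_k,\qquad x_t+\tfrac\rho2(\mathbf e_k+\mathbf e_l)\quad(k<l).$$
There are at most $N^2$ of them. Let $\hat q$ be the quadratic that interpolates the averaged observations. After rescaling $B_t$ to the unit ball, each of its coefficients is a bounded combination of a bounded number of averages. So interpolation amplifies errors by at most $CN$.

By (3), the quadratic Taylor polynomial of $f$ at $x_t$ has uniform error at most $N\rho^{5/2}$ in $L^2$. The largest averaged noise is at most $2N^3\rho^{5/2}$ in $L^2$. Thus $\|e\|_{L^2}\le N^5\rho^{5/2}$. Comparing odd parts also shows that $\nabla\hat q(x_t)$ estimates $\nabla f(x_t)$ with $L^2$ error at most $2N^5\rho^{3/2}$.

- LA-MinUCB minimizes the left side of (11) over batches. So $\mathbb Ee_t\le N^7\rho^{5/2}$.
- MinUCB estimates $\nabla f(x_t)$ at least as well as the reference batch in mean square, and has $\sigma_{\mathcal D}^2(x_t)\le\sigma^2/b$. Apply (11) to the linearization of $\mu_{\mathcal D}$ at $x_t$. This gives $\mathbb Ee_t\le N^7\rho^2$.

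In both cases, Markov's inequality gives $\sum_te_t\le\lambda^7$ with probability at least $1-1/N$. Assume this, (3), and the implication in Theorem 3.

Put $\Delta_t=f(x_t)-\min_{B_t}f$. Telescoping gives $\sum_t\Delta_t\le3N$, and smoothness gives
$$\Delta_t\ge\rho\big(\|\nabla f(x_t)\|-N\rho/2\big)_+ .\tag{12}$$
Since $2N\rho\le\lambda$, the polygon through the iterates satisfies (1). So no iterate is $\lambda$-degenerate.

Choose $t$ with $\Delta_t\le3N/T$. By (12), $\|\nabla f(x_t)\|\le\lambda^4$. Lemma 2 gives a critical point $x^*$ within $2\lambda^3$ of $x_t$, and proves part 2.

For LA-MinUCB we have $\Delta_t\le3N\lambda^2\rho^2$. Moving a distance $\rho$ along a lowest eigenvector, in the better of the two directions, shows that
$$\nabla^2f(x_t)\succeq-(6N\lambda^2+N\sqrt\rho)I\succ-\lambda I.$$
Since $x_t$ is not $\lambda$-degenerate, $\nabla^2f(x_t)\succ\lambda I$. By Lemma 2, $f$ is $0.9\lambda$-strongly convex on $B(x_t,R_\lambda)$, and $f(x_t)\le f(x^*)+2\lambda^7$.

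Every later iterate has value at most $f(x^*)+3\lambda^7$. If it lies in this ball, it is therefore within $3\lambda^3$ of $x^*$, and the next step, of length at most $\rho$, stays in the ball. Induction proves part 1. ∎

### B.7 Convergence proof of gradient descent

Write $\eta=1/(2N)$ and $G_t=\|\nabla f(x_t)\|$. Under (3), as long as the iterates stay in $\mathbb B$,
$$\tfrac12G_t\le G_{t+1}\le\tfrac32G_t,\qquad f(x_{t+1})\le f(x_t)-\tfrac34\eta G_t^2.\tag{13}$$
Hence $|f(x_l)-f(x_t)|\ge\eta G_t^2/3$ for $l\ne t$. Within distance $\eta G_t/4$ of $x_t$, the function changes by less than this. So
$$\|x_l-x_t\|\ge\eta G_t/4\qquad(l\ne t).\tag{14}$$

Except with probability $C\lambda^4$, we have $G_0>\lambda^4$. Let $T$ be the first time with $G_T\le\lambda^{16}$. By (13), $T\le\lambda^{-33}$. Steps have length at most $1/2$, so the iterates stay in $B(0,N^a)$ until then.

The run up to time $T$ is an $(N,a)$-algorithm if we abort it before any violation of Definition 1. By (13) and (14), no abort occurs on the events above. By (13), the polygon through the iterates has $\int\|\nabla f\|\,ds\le4N$. Theorem 3 therefore shows that $x_T$ is not $\lambda$-degenerate.

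If $\nabla^2f(x_T)\succ\lambda I$, Lemma 2 gives a local minimizer $x^*$. Each further step contracts the distance to $x^*$ by a factor $1-0.9\eta\lambda$, and the theorem follows. It remains to exclude saddles.

**Fatal times.** Call a time $t<T$ *fatal* if all of the following hold:

- $f$ satisfies (3);
- $G_t>\lambda^4\ge G_{t+1},\dots,G_T$;
- $x_T$ is not $\lambda$-degenerate, and $\nabla^2f(x_T)$ has a negative eigenvalue.

In the remaining case some time is fatal. At a fatal time, $G_t\le2\lambda^4$. Lemma 2 and backward induction then place $x_t,\dots,x_T$ within $3\lambda^3$ of $x_T$.

A fatal time has $t=0$ or $G_{t-1}\ge\lambda^4/2$. This condition is known before $x_t$ is queried, and under (3) it occurs at most $CN^2\lambda^{-8}$ times. So it suffices to show that each such time is fatal with conditional probability at most $CN^4\lambda^9$.

**Varying one gradient.** Put $s=\lambda^4/N^2$. Condition on $F_s$ and the gradients at $x_0,\dots,x_{t-1}$. By (14), we may assume that $x_t$ is fresh. By Lemma 3, $\xi=\nabla f(x_t)$ then has conditional covariance at least $cs^3I$.

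Gaussian regression gives $f=f^\circ+\xi\cdot\psi$, with $f^\circ$ independent of $\xi$. The derivative of $\psi$ vanishes at $x_0,\dots,x_{t-1}$. By Lemma 3 and the decay of the prior covariance, it is negligible at distance at least $\eta\lambda^4/4$ from $x_t$. Condition on $f^\circ$ as well, so that only $\xi$ is random.

Suppose some value $\xi_0$ makes $t$ fatal. Let $f_0$ be the corresponding function and $H$ its Hessian at its final iterate. Let $B^*$ and $x^*$ be the ball and the saddle given by Lemma 2.

Take any fatal value $\xi$. Its iterates $x_{t+1},\dots,x_T$ are within $6\lambda^3$ of $x_t$, so they lie in $B^*$. By (14), its gradients at these points differ negligibly from $\nabla f_0$. In particular, its last iterate is within $3\lambda^{15}$ of $x^*$. Append $x^*,x^*,\dots$ to this sequence. The result follows the map $x\mapsto x-\eta\nabla f_0(x)$, with errors whose norms sum to at most $4\lambda^{15}$.

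**The fatal set is thin.** Take two such sequences, from fatal values $\xi$ and $\xi'$. Split their difference at step $k$ into $u_k$, in the negative eigenspace of $H$, and $w_k$, in the positive eigenspace. Let $\delta_k$ be the sum of the norms of their errors at that step.

The matrix $I-\eta H$ expands $u_k$ by at least $1+\eta\lambda$ and multiplies the norm of $w_k$ by at most $1-\eta\lambda$. Also $\|\nabla^2f_0-H\|\le\lambda/10$ on $B^*$. It follows that
$$\|u_{k+1}\|-\|w_{k+1}\|\ge\|u_k\|-\|w_k\|-2\delta_k.$$
The two sequences eventually coincide, so initially $\|u\|-\|w\|\le16\lambda^{15}$. Their initial difference is $-\eta(\xi-\xi')$.

Fix a negative eigenvector of $H$. On every line parallel to it, the fatal values of $\xi$ lie in an interval of length $16\lambda^{15}/\eta$. Their conditional probability is therefore at most
$$\frac{C\lambda^{15}}{\eta\,s^{3/2}}\le CN^4\lambda^9.$$

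Thus a fatal time exists with probability at most $CN^6\lambda\le1/N$. Adding the other exceptional probabilities gives at most $5/N$. ∎
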